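# Optimal robust estimation of the drift of a diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a bounded conditional influence function protects a drift estimator against outliers when a diffusion is sampled with a small step $h$. We find the exact trade-off between this bound and the gross-error sensitivity: any bound of order $o(1/h)$ forces the sensitivity to grow at least like $h^{-1/2}$. We then minimize the asymptotic variance under a bound on the sensitivity itself. For Ornstein–Uhlenbeck processes the solution has a closed form, in which the tails of the score are averaged instead of clipped. Finally, for a symmetric unimodal diffusion with drift $b$ and diffusion coefficient $\sigma$, we show that the sample median has minimax bias among all estimators, at every contamination level, if and only if $b^2/\sigma^2+b'$ is nondecreasing in the distance from the centre.

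## 1 Introduction

We study how far outliers can move an estimator of the drift of a diffusion process observed at high frequency. Likelihood methods are sensitive to outliers, and several alternatives have been built from robust divergences. Lee and Song (2013) used the density power divergence, and Barick (2026) extended this approach to several dimensions. Eguchi and Masuda (2025) treated volatility estimation with jumps and finitely many spikes. Nakagawa and Shimizu (2026) proved asymptotic normality of the $\gamma$-divergence estimator, and supported its robustness by examining its conditional influence function.

That criterion goes back to Künsch (1984). The influence function of a time series estimator is determined only up to a telescoping term, and the conditional one is a distinguished version. Künsch, and La Vecchia and Trojani (2010) for diffusions, minimized the variance under a bound on this version and obtained truncated scores. The importance of the temporal pattern of the outliers was stressed by Martin and Yohai (1986). For continuous observation, Yoshida (1988) posed a bounded-influence problem, proved that an optimum exists and gave an approximately optimal method.

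The supremum of one version is only an upper bound for the bias that a stationary contamination can cause. This raises two questions. What does a bound on the conditional version achieve at high frequency? Which estimators are best when the bias itself is controlled? We give three answers.

1. The two criteria conflict, and we determine the exact frontier between them. The sensitivity of the $\gamma$-divergence estimator diverges as $h\to0$, although bounded sensitivity is attainable.
2. Under a bound on the sensitivity, the least variance over all two-point influence functions is, up to $O(h)$, the value of a variational problem of Yoshida's type. We characterize its solution and compute it exactly for the mean and for the mean-reversion rate of the Ornstein–Uhlenbeck process.
3. Huber (1964) proved that the median has minimax bias for independent data with a symmetric unimodal density. We give a necessary and sufficient condition for the corresponding statement about diffusions. It holds for the Ornstein–Uhlenbeck process, but can fail even when the invariant density is log-concave.

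To our knowledge these results are new.

Section 2 sets up the model and the two criteria. Sections 3, 4 and 5 present the three answers in turn, and Section 6 describes their scope. The proofs are collected in the Appendix.

## 2 Influence functions for diffusion processes

### 2.1 Model

Let
$$dX_t=b(X_t,\mu)\,dt+\sigma\,dw_t ,$$
where $\mu$ lies in an open interval and $\sigma>0$ is known unless stated otherwise. The sample is $X_h,\dots,X_{nh}$, and $T=nh$. A dot denotes $\partial_\mu$ and a prime denotes $\partial_x$. The following conditions are in force throughout, with bounds that are locally uniform in $\mu$.

- **(A1)** $b$ is twice continuously differentiable in $(x,\mu)$, $b'$ is bounded, and all derivatives of order at most two grow at most polynomially in $x$.
- **(A2)** $x\,b(x,\mu)\le C-x^2/C$ for some $C>0$.
- **(A3)** $X$ is stationary, and $\dot b$ is not identically zero at the true value.

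Let $f\propto\exp(2\sigma^{-2}\int_0^x b)$ be the invariant density and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(f)$. Write $P_t$ for the semigroup and $Lu=\sigma^2(fu')'/(2f)$ for its generator.

We use the following standard facts (see Bakry et al., 2014). The process is reversible, $C_c^\infty$ is a core for $L$, and there is a spectral gap: for some $\lambda_1>0$, $\|P_tg\|\le e^{-\lambda_1t}\|g\|$ for all centred $g\in L^2(f)$. For such $g$, the map $t\mapsto\langle g,P_tg\rangle$ is nonnegative and nonincreasing. The function $u_g=\int_0^\infty P_tg\,dt$ solves $-Lu_g=g$, and
$$u_g'(x)=\frac{2}{\sigma^2f(x)}\int_x^\infty gf,\qquad v(g):=2\langle g,u_g\rangle=\sigma^2\int (u_g')^2f. \tag{1}$$

We set
$$\ell=\partial_\mu\log f,\qquad U=\frac{b^2}{\sigma^2}+b',\qquad g_0=-\dot U,\qquad S=\int\dot b^2f .$$
Since $\ell'=2\dot b/\sigma^2$, we have $g_0=-L\ell$. The score of the path on $[0,h]$ given $X_0$ is $\Lambda_h=\sigma^{-1}\int_0^h\dot b(X_t)\,dw_t$. By Itô's formula,
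$$\Lambda_h=\frac12\{\ell(X_h)-\ell(X_0)\}+\frac12\int_0^hg_0(X_t)\,dt. \tag{2}$$
Thus $\sum_i g_0(X_{ih})$ approximates a multiple of the score, as in Sørensen (2001). Estimating functions of a single observation were also studied by Kessler (2000).

### 2.2 Two measures of sensitivity

A conditionally unbiased estimating function $\psi$ has conditional influence function $\chi=-\psi/\mathbb E[\dot\psi]$ (La Vecchia and Trojani, 2010). Differentiating the unbiasedness identity gives the normalization in the next definition.

**Definition 2.1.** The class $\mathcal I_h$ consists of the Borel functions $\chi:\mathbb R^2\to\mathbb R$ such that $\chi(X_0,X_h)$ is square integrable and
$$\mathbb E[\chi(X_0,X_h)\mid X_0]=0,\qquad \mathbb E[\chi(X_0,X_h)\Lambda_h]=1 .$$
The associated asymptotic variance of $\sqrt T(\hat\mu-\mu)$ is $h\,\mathbb E[\chi(X_0,X_h)^2]$.

We use the contamination model of Künsch (1984), which is also that of Nakagawa and Shimizu (2026). The law $G$ of $(X_0,X_h)$ is replaced by $(1-\varepsilon)G+\varepsilon\nu$. Here $\nu$ belongs to the set $\mathcal M$ of laws of two consecutive terms of a stationary sequence, that is, laws on $\mathbb R^2$ with equal marginals. Replacement outliers that come in long patches act in this way. The first-order bias is $\varepsilon\int\chi\,d\nu$.

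**Definition 2.2.** The *conditional bound* and the *gross-error sensitivity* of $\chi$ are
$$\Gamma^c(\chi)=\sup_{x,y}|\chi(x,y)|,\qquad \Gamma(\chi)=\sup\Big\{\Big|\int\chi\,d\nu\Big|:\ \nu\in\mathcal M,\ \chi\in L^1(\nu)\Big\}.$$

Clearly $\Gamma\le\Gamma^c$. If $\chi(x,y)=r(x,y)+u(y)-u(x)$ with $r$ bounded, then
$$\Gamma(\chi)\le\sup|r|. \tag{3}$$
Indeed, $\int\{u(y)-u(x)\}\,d\nu=0$ whenever the integrand is integrable, by truncation of $u$ and dominated convergence.

## 3 Robustness under a conditional bound

Define
$$A=\frac12\int|g_0|f,\qquad B=\sqrt{\frac2\pi}\,\frac1\sigma\int|\dot b|f .$$

**Theorem 3.1.** *Every bounded $\chi\in\mathcal I_h$ satisfies*
$$A\,h\,\Gamma^c(\chi)+(B+o(1))\sqrt h\,\Gamma(\chi)\ge1\qquad(h\to0), \tag{4}$$
*where the $o(1)$ term does not depend on $\chi$. Conversely, if $a_1,a_2\ge0$ and $Aa_1+Ba_2\ge1$, there are $\chi_h\in\mathcal I_h$ with*
$$\limsup_{h\to0}h\,\Gamma^c(\chi_h)\le a_1,\qquad\limsup_{h\to0}\sqrt h\,\Gamma(\chi_h)\le a_2 .$$

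The proof is in Appendix A.1. Any conditional bound of order $o(1/h)$ therefore forces $\Gamma\ge(1-o(1))/(B\sqrt h)$. To keep $\Gamma$ bounded, one must let the conditional influence function reach order $1/h$, the order that the unweighted score has for outliers of fixed size.

For the divergence estimators the sensitivity can be computed. The drift estimating function of the $\gamma$-divergence is proportional to
$$\psi_\gamma(x,y)=\dot b(x)\,\Delta\exp\Big(-\frac{\gamma\Delta^2}{2\sigma^2h}\Big),\qquad \Delta=y-x-hb(x).$$
The density power divergence gives the same function. Put $\chi_\gamma=-\psi_\gamma/\mathbb E[\dot\psi_\gamma]$. It is only approximately conditionally centred, but Definition 2.2 still applies.

**Proposition 3.2.** *For $\gamma>0$,*
$$\lim_{h\to0}\sqrt h\,\Gamma(\chi_\gamma)=\lim_{h\to0}\sqrt h\,\Gamma^c(\chi_\gamma)=\frac{\sigma(1+\gamma)^{3/2}}{S\sqrt{e\gamma}}\,\sup_x|\dot b(x)|\in(0,\infty].$$

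**Remark 1.** The limit is approached by sawtooth contaminations, which climb in steps of size $\sigma\sqrt{h/\gamma}$ and then drop back. The estimator counts the climb and discards the drop. In the unweighted estimator the two cancel. For example, if $b=-(x-\mu)$, its influence function is $(y-x)/h+x-\mu$, so outliers confined to $|x-\mu|\le K$ cause a first-order bias of at most $\varepsilon K$, for every $h$.

## 4 Optimal estimation

### 4.1 General drift

Hampel's problem (Hampel et al., 1986) for the sensitivity $\Gamma$ is to find
$$V_h(c)=\inf\{h\,\mathbb E[\chi^2]:\ \chi\in\mathcal I_h,\ \Gamma(\chi)\le c\}.$$
We compare it with a problem for functions of one variable, of the type considered by Yoshida (1988):
$$V(c)=\inf\{v(g):\ |g|\le c,\ \langle g,1\rangle=0,\ \langle g,\ell\rangle=1\}. \tag{5}$$
An infimum over the empty set is $\infty$. Put $c_0=1/\min_a\int|\ell-a|f$.

**Theorem 4.1.**

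*(i) $V(c)$ is finite exactly when $c\ge c_0$. If $cAh<1$, then*
$$(1-cAh)^2\,V\Big(\frac c{1-cAh}\Big)\le V_h(c)\le V(c)+hc^2 .$$
*Hence $V_h(c)=V(c)+O(h)$ for $c>c_0$, while $V_h(c)=\infty$ for $c<c_0$ and small $h$.*

*(ii) For $c\ge c_0$, problem (5) has a unique minimizer. A feasible $g$ is the minimizer if there are constants $\lambda,a$ such that, with $\Psi=\lambda\ell+a-u_g$,*
$$g=c\,\operatorname{sign}\Psi\quad\text{a.e. on }\{\Psi\ne0\}. \tag{6}$$
*In that case $g=\lambda g_0$ a.e. on $\{\Psi=0\}$. For $c>c_0$, condition (6) is also necessary.*

The proof is in Appendix A.2. The upper bound in (i) comes from the estimating function $g(X_{ih})$, which does not use the increments at all.

### 4.2 Ornstein–Uhlenbeck processes

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $m(k)=\phi(k)/(1-\Phi(k))$, and let $Z\sim N(0,1)$. We consider two models, each with a standardized variable $z=z_\mu(x)$.

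**Mean model.** Here $b=-\theta(x-\mu)$ with $\theta>0$ known, $s^2=\sigma^2/(2\theta)$ and $z=(x-\mu)/s$. For $k\ge0$, let
$$\psi_k(z)=\begin{cases}z,&|z|\le k,\\ m(k)\operatorname{sign}z,&|z|>k,\end{cases}\qquad c(k)=\frac{s\,m(k)}{\mathbb E[\psi_k(Z)^2]} .$$

**Rate model** (Model A of Nakagawa and Shimizu, 2026). Here $b=-\mu x$ with $\mu>0$, and $z=x\sqrt{2\mu}/\sigma$. Let $q=\Phi^{-1}(3/4)$ and $k\ge q$. If $km(k)\ge1$, put $j=0$. Otherwise let $j\in(0,q]$ solve $j\phi(j)/(\Phi(j)-\frac12)=km(k)$. Define
$$\psi_k(z)=\begin{cases}-km(k),&|z|<j,\\ z^2-1,&j\le|z|\le k,\\ km(k),&|z|>k,\end{cases}\qquad c(k)=\frac{2\mu\,km(k)}{\mathbb E[\psi_k(Z)^2]} .$$

Given data $Y_1,\dots,Y_n$, let $\hat\mu_k$ be a point at which the monotone function $\mu\mapsto\sum_i\psi_k(z_\mu(Y_i))$ changes sign.

**Theorem 4.2.** *In both models, a multiple of $\psi_k(z)$ is the minimizer of (5) for $c=c(k)$, and every $c\ge c_0$ is of this form. If $h\to0$, $T\to\infty$ and $Y_i=X_{ih}$, then*
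$$\sqrt T(\hat\mu_k-\mu)\xrightarrow{\mathcal L}N(0,V(c)).$$
*If at most $\rho n/\sqrt T$ observations are replaced arbitrarily, then for $t>0$,*
$$\limsup \Pr\big(\sqrt T\,|\hat\mu_k-\mu|>t+2c\rho\big)\le \Pr\big(\sqrt{V(c)}\,|Z|>t\big).$$

The proof is in Appendix A.3. On each piece where $\psi_k$ is constant, its value is the conditional mean of $Z$, or of $Z^2-1$, over that piece. In particular $\psi_k$ jumps at $\pm k$. By uniqueness, clipping the score at a positive level is never optimal.

The table compares estimators in the mean model as $h\to0$. The efficiencies of the $\gamma$-divergence estimator come from Theorem 3.1 of Nakagawa and Shimizu (2026). The median has efficiency $2/(\pi\log2)$ (cf. Gastwirth and Rubin, 1975). The efficiency for $k=1$ is a numerical evaluation of (1).

| Estimator | Efficiency | $\Gamma/s$ |
|---|---|---|
| $\gamma$-divergence, $\gamma=0.3$ | 0.92 | $2.32/\sqrt{\theta h}$ |
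| $\gamma$-divergence, $\gamma=0.5$ | 0.84 | $2.23/\sqrt{\theta h}$ |
| $\hat\mu_0$ (sample median) | 0.92 | 1.25 |
| $\hat\mu_1$ | 0.98 | 1.63 |

When $\sigma$ is unknown, $\chi$ must also be orthogonal to the $\sigma$-score of $(X_0,X_h)$. All our lower bounds remain valid. In the mean model the extra condition holds for $\psi_k$ by symmetry. In the rate model it is a real restriction, because the invariant law determines only $\sigma^2/\mu$. Bounded sensitivity is nevertheless attainable.

**Proposition 4.3.** *In the rate model with $\sigma$ unknown, the least gross-error sensitivity is $\pi\sinh(\mu h)/h$, for every $h>0$. It is attained by the influence function of*
$$\hat\mu=\frac2h\operatorname{artanh}\ \operatorname*{median}_i\Big(\frac{Y_i-Y_{i-1}}{Y_i+Y_{i-1}}\Big)^2 .$$

## 5 Minimax bias

We now allow a fixed proportion of outliers and arbitrary estimators. Let $b(x,\mu)=b_0(x-\mu)$ with $\mu\in\mathbb R$, where $b_0$ is odd and negative on $(0,\infty)$. In this section $f$, its distribution function $F$, and $U=b_0^2/\sigma^2+b_0'$ refer to $\mu=0$. Thus $f$ is symmetric and unimodal, and $U$ is even. We assume $h\to0$ and $T\to\infty$.

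Fix $\varepsilon\in(0,\frac12)$. An *$\varepsilon$-contamination* is any sequence of data sets with
$$n^{-1}\#\{i:Y_i\ne X_{ih}\}\le\varepsilon+o_p(1).$$
The positions and values of the outliers may depend on the path and on additional randomness. This includes additive and replacement outliers.

The *maximum bias* of a sequence of estimators is the infimum of all $t$ such that $\Pr_\mu(|\hat\mu-\mu|>t)\to0$ for every $\mu$ and every $\varepsilon$-contamination. By the law of large numbers, the sample median has maximum bias
$$\delta=F^{-1}(\tfrac12+\varepsilon).$$

**Theorem 5.1.** *The sample median has the smallest maximum bias among all estimators if and only if*
$$U(\delta+x)\ge U(\delta-x)\qquad\text{for all }x>0. \tag{7}$$
*In particular, it is minimax for every $\varepsilon\in(0,\frac12)$ if and only if $U$ is nondecreasing on $[0,\infty)$.*

The proof is in Appendix A.4. When (7) fails, it constructs an estimator with strictly smaller maximum bias.

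**Remark 2.** For the Ornstein–Uhlenbeck process, $U=\theta^2x^2/\sigma^2-\theta$. The minimax bias is therefore exactly $s\,\Phi^{-1}(\frac12+\varepsilon)$, and no use of the order of the observations can reduce it.

For $b_0(x)=\tanh x-x$, the invariant density is symmetric and log-concave, but $U(x)=-x^2+O(x^4)$ near zero. The median is then not minimax for any sufficiently small $\varepsilon$.

## 6 Concluding remarks

At high frequency, a small conditional influence function is incompatible with bounded gross-error sensitivity. Optimal estimators for the latter criterion use the levels of the process, and for the Ornstein–Uhlenbeck mean they lose little efficiency.

Our criteria are invariant under a monotone change of the state variable. The results therefore extend to a known coefficient $\sigma a(x)$ whenever the drift after the Lamperti transformation satisfies our assumptions.

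The optimality in Sections 3 and 4 is within the class of two-point influence functions, whereas Section 5 covers all estimators. We have not determined the minimax bias when (7) fails, nor the full variance curve of the rate model with unknown $\sigma$.

## Appendix

Write $\chi^\pm(x,y)=\{\chi(x,y)\pm\chi(y,x)\}/2$. Inside expectations, functions of two variables are evaluated at $(X_0,X_h)$ unless indicated otherwise.

Time reversal preserves the law of the path on $[0,h]$. It changes the sign of the first term in (2) and fixes the second. Consequently $\ell(X_0)+\Lambda_h$ is invariant under reversal, and
$$|\mathbb E[r\Lambda_h]|\le Ah\sup|r|\quad\text{for symmetric }r, \tag{8}$$
$$\mathbb E[r\Lambda_h]=\tfrac12\mathbb E[r\,\{\ell(X_h)-\ell(X_0)\}]\quad\text{for antisymmetric }r. \tag{9}$$

For a cycle $x_0,x_1,\dots,x_N=x_0$, the uniform law on the pairs $(x_{i-1},x_i)$ belongs to $\mathcal M$. Hence
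$$\Big|\sum_{i=1}^N\chi(x_{i-1},x_i)\Big|\le N\,\Gamma(\chi). \tag{10}$$
Taking $N=2$ gives $|\chi^+|\le\Gamma(\chi)$.

### A.1 Proofs of Theorem 3.1 and Proposition 3.2

*The inequality.* Put $\Gamma=\Gamma(\chi)$. Applying (10) to a cycle and to its reverse shows that $\kappa=\chi^-+\Gamma$ has a nonnegative sum along every cycle. Following the chain construction of Rockafellar (1966), define
$$u(y)=\inf\Big\{\sum_{i=1}^N\kappa(x_{i-1},x_i):\ N\ge1,\ x_0=0,\ x_N=y\Big\}.$$
This is finite, since $-\kappa(y,0)\le u(y)\le\kappa(0,y)$. It is universally measurable, since each set $\{u<t\}$ is a countable union of projections of Borel sets.

By construction, $u(y)\le u(x)+\kappa(x,y)$. Using this also with $x$ and $y$ exchanged, we obtain
$$\chi^-(x,y)=u(y)-u(x)+r(x,y),\qquad |r|\le\Gamma,$$
where $r$ is antisymmetric. In particular $\sup u-\inf u\le\Gamma^c+\Gamma$.

By (9) and reversibility,
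$$\mathbb E[\{u(X_h)-u(X_0)\}\Lambda_h]=\langle u,\ell-P_h\ell\rangle=\int_0^h\langle u,P_tg_0\rangle\,dt. \tag{11}$$
The function $P_tg_0$ is centred and has $L^1(f)$ norm at most $2A$. So (11) is at most $Ah(\sup u-\inf u)$. Applying (8) to $\chi^+$ and (9) to $r$ now gives
$$1=\mathbb E[\chi\Lambda_h]\le Ah\Gamma+Ah(\Gamma^c+\Gamma)+\tfrac12\Gamma\,\mathbb E|\ell(X_h)-\ell(X_0)| .$$
Since $\Lambda_h=\sigma^{-1}\dot b(X_0)w_h+o(\sqrt h)$ in $L^2$, identity (2) yields $\frac12\mathbb E|\ell(X_h)-\ell(X_0)|=(B+o(1))\sqrt h$. This proves (4).

*Sharpness.* The set of pairs $(a_1,a_2)$ attained by bounded functions is convex, and it is closed by a diagonal argument. It therefore suffices to attain or approach $(1/A,0)$ and $(0,1/B)$.

For the first point, choose $u\in C_c^\infty$ with $0\le u\le1$ and $\langle u,g_0\rangle$ close to $\int(g_0)_+f=A$. Let $\chi_h=\{u(y)-P_hu(x)\}/d_h$, where $d_h$ is the normalizing constant. By (11), $d_h\sim h\langle u,g_0\rangle$. Hence $\limsup h\Gamma^c(\chi_h)\le1/\langle u,g_0\rangle$. Also $|u-P_hu|\le h\sup|Lu|$, so (3) gives $\Gamma(\chi_h)=O(1)$.

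For the second point, let $M_h(x)$ be the median of $X_h$ given $X_0=x$, and let
$$\chi_h=\operatorname{sign}(\dot b(x))\operatorname{sign}(y-M_h(x))/d_h .$$
This is conditionally centred. For each $x$, the conditional law of $(X_h-x)/(\sigma\sqrt h)$ tends to $N(0,1)$, so $M_h(x)=x+o(\sqrt h)$. Thus $\operatorname{sign}(X_h-M_h(X_0))-\operatorname{sign}w_h\to0$ in $L^2$, and $d_h\sim B\sqrt h$. It follows that $\Gamma\le\Gamma^c\sim1/(B\sqrt h)$. ∎

*Proof of Proposition 3.2.* We have $\Delta=\sigma w_h+O(h^{3/2})$ in every $L^p$. The map $\Delta\mapsto\Delta e^{-\gamma\Delta^2/(2\sigma^2h)}$ is odd and $1$-Lipschitz, so the term of $\mathbb E[\dot\psi_\gamma]$ containing $\ddot b$ is $O(h^{3/2})$. Therefore
$$-\mathbb E[\dot\psi_\gamma]\sim hS\,\mathbb E[(1-\gamma Z^2)e^{-\gamma Z^2/2}]=hS(1+\gamma)^{-3/2}.$$
The same map has maximum $\sigma\sqrt{h/(e\gamma)}$, attained at $\Delta=\sigma\sqrt{h/\gamma}$. This gives the limit of $\sqrt h\,\Gamma^c$.

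Now fix $x$ and $N$, and take the cycle through the points $x+i\sigma\sqrt{h/\gamma}$, $0\le i<N$. On each of its $N-1$ upward steps,
$$\psi_\gamma=\sigma\sqrt{h/(e\gamma)}\,\{\dot b(x)+o(1)\}.$$
On the closing step, $|\psi_\gamma|\le\sigma\sqrt{h/(e\gamma)}\,\{|\dot b(x)|+o(1)\}$. Apply (10), let $h\to0$ and then $N\to\infty$, and take the supremum over $x$. Together with $\Gamma\le\Gamma^c$, this gives the limit of $\sqrt h\,\Gamma$. ∎

### A.2 Proof of Theorem 4.1

The maximum of $\langle g,\ell\rangle$ over centred $g$ with $|g|\le c$ is $c/c_0$. It is attained by $c\operatorname{sign}(\ell-a)$, where $a$ is a median of $\ell$ and the value on $\{\ell=a\}$ is chosen to centre the function. Thus (5) is feasible exactly when $c\ge c_0$.

The feasible set is convex and weakly compact in $L^2(f)$. On centred functions, $v$ is continuous and strictly convex. So there is a unique minimizer. Moreover $V$ is nonincreasing and convex, hence locally Lipschitz on $(c_0,\infty)$.

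*Upper bound in (i).* Let $g$ be the minimizer, and put
$$u=\sum_{i\ge0}P_{ih}g,\qquad \chi(x,y)=g(x)+u(y)-u(x).$$
Then $\chi=u(X_h)-P_hu(X_0)$ almost surely, so $\chi$ is conditionally centred. By (3), $\Gamma(\chi)\le c$. Since $\ell(X_0)+\Lambda_h$ is invariant under reversal,
$$\mathbb E[\chi\Lambda_h]=\mathbb E[\chi\,\{\ell(X_0)+\Lambda_h\}]=\mathbb E[g(X_0)\{\ell(X_0)+\Lambda_h\}]=\langle g,\ell\rangle=1 .$$
Finally,
$$h\,\mathbb E[\chi^2]=h(\|u\|^2-\|P_hu\|^2)=h\|g\|^2+2h\sum_{i\ge1}\langle g,P_{ih}g\rangle\le hc^2+v(g).$$

*Lower bound in (i).* Let $\chi\in\mathcal I_h$ with $\Gamma(\chi)\le c$. Put $r=\chi^+$ and $g(x)=\mathbb E[r\mid X_0=x]$. Then $|r|\le c$, $|g|\le c$, and $g$ is centred. By reversibility, also $\mathbb E[r\mid X_h]=g(X_h)$, and
$$1=\mathbb E[\chi\,\{\ell(X_0)+\Lambda_h\}]=\mathbb E[r\,\{\ell(X_0)+\Lambda_h\}].$$
By (8), $d:=\langle g,\ell\rangle\ge1-cAh$.

The sums of $r$ and of $\chi^-$ along $N$ consecutive steps are orthogonal, because reversal fixes the first and changes the sign of the second. The terms $\chi(X_{(i-1)h},X_{ih})$ are martingale differences. Hence
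$$\mathbb E[\chi^2]\ge\lim_{N\to\infty}\frac1N\mathbb E\Big[\Big(\sum_{i=1}^Nr(X_{(i-1)h},X_{ih})\Big)^2\Big]=\mathbb E[r^2]+2\sum_{i\ge0}\langle g,P_{ih}g\rangle\ge\frac{v(g)}h .$$
The function $g/d$ is feasible in (5) for the bound $c/(1-cAh)$, and $v(g)=d^2v(g/d)$. This proves (i).

*Part (ii).* Suppose that $g$ is feasible and satisfies (6). For any feasible $\tilde g$,
$$v(\tilde g)-v(g)\ge4\langle u_g,\tilde g-g\rangle=4\langle\Psi,g-\tilde g\rangle\ge0 ,$$
so $g$ is the minimizer. By (1), $\Psi'$ is locally absolutely continuous. Hence $\Psi'=\Psi''=0$ a.e. on $\{\Psi=0\}$, and there $0=L\Psi=g-\lambda g_0$.

Conversely, let $g$ be the minimizer and $c>c_0$. The first-order condition says that $g$ minimizes $\langle u_g,\cdot\rangle$ over the feasible set. The convex function
$$(p_1,p_2)\mapsto\inf\{\langle u_g,\tilde g\rangle:\ |\tilde g|\le c,\ \langle\tilde g,1\rangle=p_1,\ \langle\tilde g,\ell\rangle=p_2\}$$
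is bounded below, and is finite at $(\pm c,0)$ and $(0,\pm c/c_0)$. It is therefore finite near $(0,1)$ and has a subgradient $(a,\lambda)$ there. Consequently $g$ maximizes $\langle\lambda\ell+a-u_g,\tilde g\rangle$ over all $|\tilde g|\le c$, which is (6). ∎

### A.3 Proofs of Theorem 4.2 and Proposition 4.3

*Optimality.* In the mean model put $p(z)=z$, so that $\ell=p/s$. In the rate model put $p(z)=z^2-1$, so that $\ell=-p/(2\mu)$. In both cases $p$ is an eigenfunction of $L$, so $u_p$ is a multiple of $\ell$.

The identities
$$\int_k^\infty z\phi=\phi(k),\qquad \int_k^\infty(z^2-1)\phi=k\phi(k),\qquad\int_0^j(z^2-1)\phi=-j\phi(j)$$
show that $\psi_k$ is obtained by averaging $p$ over each piece on which $\psi_k$ is constant. They also show that $j$ is well defined. Indeed, $j\phi(j)/(\Phi(j)-\frac12)=\mathbb E[1-Z^2\mid |Z|<j]$ decreases from $1$ to $qm(q)$ on $(0,q]$, while $km(k)$ increases in $k$.

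It follows that $\psi_k$ is centred and $\langle\psi_k,p\rangle=\mathbb E[\psi_k(Z)^2]>0$. On the averaged pieces, $|\psi_k|=\sup|\psi_k|$.

Consider $\Psi_0=u_p-u_{\psi_k}$. By (1), its derivative has the sign of $\int_z^\infty(p-\psi_k)\phi$. Since $p$ increases on $(0,\infty)$, for $z>0$ this integral is positive inside each averaged interval and zero elsewhere.

In the mean model $\Psi_0$ is odd. It thus vanishes on $[-k,k]$ and has the sign of $z$ outside. In the rate model $\Psi_0$ is even. After adding a constant, it is negative for $|z|<j$, zero for $j\le|z|\le k$, and positive for $|z|>k$.

Dividing by $d=\langle\psi_k,\ell\rangle$ shows that $g=\psi_k/d$ satisfies (6), with $c=\sup|\psi_k|/|d|=c(k)$. The function $c(k)$ is continuous and tends to infinity. At the smallest $k$ it equals $c_0$, since $g$ is then proportional to the sign of $\ell$ minus its median. So every $c\ge c_0$ occurs.

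*A central limit theorem.* We claim that for every centred $g\in L^2(f)$,
$$hT^{-1/2}\sum_{i=1}^ng(X_{ih})\xrightarrow{\mathcal L}N(0,v(g)). \tag{12}$$
The variance of the left side is at most $(h+2/\lambda_1)\|g\|^2$. It is thus enough to treat the dense set of functions $g=-Lu$ with $u\in C_c^\infty$. The same variance bound lets us replace $g$ by $(u-P_hu)/h$. Now
$$\sum_i(u-P_hu)(X_{ih})=\sum_i\{u(X_{ih})-P_hu(X_{(i-1)h})\}+O(1).$$
The last sum differs from $\sigma\int_0^Tu'(X_t)\,dw_t$ by $n$ martingale differences of size $O(h)$, whose total variance is $o(T)$. The ergodic theorem and the martingale central limit theorem give (12).

*The estimator.* Let
$$G_n(t)=hT^{-1/2}d^{-1}\sum_i\psi_k\big(z_{\mu+t/\sqrt T}(X_{ih})\big),$$
which is nonincreasing in $t$. As $\tilde\mu\to\mu$, the functions $\psi_k(z_{\tilde\mu})$ converge boundedly and a.e. to $\psi_k(z_\mu)$. Each is centred under the invariant density at $\tilde\mu$, and this density is differentiable in $L^1$ with derivative $\ell f$. Hence $\mathbb E[G_n(t)]\to-t$.

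By (12) and the variance bound, $G_n(t)\xrightarrow{\mathcal L}N(-t,V(c))$. Monotonicity gives the limit law of $\hat\mu_k$. Replacing $\rho n/\sqrt T$ observations changes $G_n$ by at most $2c\rho$, uniformly in $t$, which gives the last assertion. ∎

*Proof of Proposition 4.3.* We use sums and differences, as Gnanadesikan and Kettenring (1972) did for correlations. The variables $X_h-X_0$ and $X_h+X_0$ are independent centred normals with variance ratio $\tanh(\mu h/2)$. Let $Z_1,Z_2$ be their standardizations. The $\sigma$-score of the pair is proportional to $Z_1^2+Z_2^2-2$.

Vary $\sigma$ with $\mu$ so that the product of the two variances stays fixed. The score along this curve is
$$R=\frac{h}{4\sinh(\mu h)}(Z_1^2-Z_2^2).$$
Any $\chi\in\mathcal I_h$ orthogonal to the $\sigma$-score satisfies $\mathbb E[\chi R]=1$. Since $R$ is symmetric in $(X_0,X_h)$ and $\mathbb E|Z_1^2-Z_2^2|=4/\pi$,
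$$1=\mathbb E[\chi^+R]\le\Gamma(\chi)\,\frac{h}{\pi\sinh(\mu h)} .$$

The stated estimator has estimating function $r=\operatorname{sign}(Z_1^2-Z_2^2)/\mathbb E|R|$. This function is centred and orthogonal to the $\sigma$-score, and $\mathbb E[rR]=1$. Its conditional version is $r+u(y)-u(x)$, where $u=\sum_{i\ge0}P_{ih}g$ and $g(x)=\mathbb E[r\mid X_0=x]$. The added term is orthogonal to both scores by reversibility. By (3), the lower bound is attained. ∎

### A.4 Proof of Theorem 5.1

Let $\mathbb W$ be the measure of Brownian paths on $[0,T]$ with variance parameter $\sigma^2$ and Lebesgue initial measure. By Girsanov's theorem and Itô's formula, the stationary path law with centre $\mu$ has $\mathbb W$-density
$$\sqrt{f(\omega_0-\mu)f(\omega_T-\mu)}\ \exp\Big(-\frac12\int_0^TU(\omega_t-\mu)\,dt\Big). \tag{13}$$

*Sufficiency of (7).* We couple the laws with centres $\delta$ and $-\delta$ by reflecting excursions. Conditioning on the absolute value and resampling signs is a device from cluster methods in statistical mechanics (Brower and Tamayo, 1989; Sheffield, 2005).

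Under $\mathbb W$, given $|\omega|$, the signs on the components $I$ of $\{t\in[0,T]:\omega_t\ne0\}$ are independent and fair (Revuz and Yor, 1999, Chapter XII). Given $|\omega|$, the density (13) is an absolutely convergent product over these components. So under the centre $\delta$ the signs are still conditionally independent. The odds of a positive sign on $I$ are
$$\exp\Big(\frac12\int_I\{U(|\omega_t|+\delta)-U(|\omega_t|-\delta)\}\,dt\Big)\prod_{t\in I\cap\{0,T\}}\sqrt{\frac{f(|\omega_t|-\delta)}{f(|\omega_t|+\delta)}} .$$
By (7) and the unimodality of $f$, these odds are at least one. Thus the probability $p_I$ of a positive sign is at least $\frac12$.

The law with centre $-\delta$ is the mirror image. It gives $|\omega|$ the same distribution, and has sign probabilities $1-p_I\le p_I$. We can therefore construct $X$ and $\tilde X$, with centres $\delta$ and $-\delta$, such that $|X|=|\tilde X|$ and $X\ge\tilde X$. Then
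$$\mathbf 1\{X_t\ne\tilde X_t\}=\mathbf 1\{X_t>0\}-\mathbf 1\{\tilde X_t>0\}.$$
By the law of large numbers for each process, the proportion of sampling times at which they differ tends in probability to $F(\delta)-F(-\delta)=2\varepsilon$.

Let $Y$ follow $X$ at half of these times and $\tilde X$ at all other times. Then $Y$ is an $\varepsilon$-contamination of both samples. Any estimate computed from $Y$ is at distance at least $\delta$ from one of the two centres. Hence no estimator has maximum bias below $\delta$.

*Necessity of (7).* Suppose that (7) fails. Then $U(x-\delta)-U(x+\delta)$ is bounded below by a positive constant on a nondegenerate compact interval $J\subset(0,\infty)$. By (13), on a sufficiently long fixed time interval, staying in $J$ is strictly more likely under the centre $-\delta$ than under the centre $\delta$. Approximating this event along dyadic grids, we find $N$ and $\tau>0$ such that
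$$\Pr\nolimits_{-\delta}(X_{l\tau}\in J,\ 0\le l<N)>\Pr\nolimits_{\delta}(X_{l\tau}\in J,\ 0\le l<N). \tag{14}$$

Define
$$K(y_0,\dots,y_{N-1})=\frac1N\Big(\sum_{l}\mathbf 1\{y_l>0\}-\mathbf 1\{\text{all }y_l\in J\}\Big).$$
Changing one coordinate changes $K$ by at most $1/N$. This is clear if the sum is unchanged. If a positive coordinate becomes nonpositive, the sum falls by one and the last indicator either stays at zero or also falls by one. The opposite change is symmetric.

Put $H(t)=\mathbb E_t[K(X_0,X_\tau,\dots,X_{(N-1)\tau})]$, where $t$ is the centre. This function is continuous, and (14) gives
$$H(\delta)-H(-\delta)>2\varepsilon. \tag{15}$$
With $D=\lfloor\tau/h\rfloor$, let
$$H_n(a)=\frac1n\sum_{i=1}^{n-(N-1)D}K(Y_i-a,\ Y_{i+D}-a,\ \dots,\ Y_{i+(N-1)D}-a).$$

On clean data, $H_n(a)\to H(\mu-a)$ in probability, because $Dh\to\tau$ and the spectral gap makes the variance $O(1/T)$. The convergence is locally uniform in $a$. Indeed, each indicator in $K$ is, as a function of $a$, the indicator of an interval, and so a difference of two monotone indicators. The averages of these monotone functions converge to continuous limits, and the usual Glivenko–Cantelli argument applies.

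Each observation enters at most $N$ terms, so one replacement changes $H_n$ by at most $1/n$. Under any $\varepsilon$-contamination, the sample median $\tilde\mu$ therefore satisfies
$$|\mu-\tilde\mu|\le\delta+o_p(1),\qquad|H_n(\tilde\mu)-H(\mu-\tilde\mu)|\le\varepsilon+o_p(1). \tag{16}$$

Let $\bar H=\{H(\delta)+H(-\delta)\}/2$. By (15) and continuity, there is $\eta\in(0,\delta/3)$ such that
$$H(t)>\bar H+\varepsilon+\eta\ \text{ if }|t-\delta|\le2\eta,\qquad H(t)<\bar H-\varepsilon-\eta\ \text{ if }|t+\delta|\le2\eta .$$
Define $\hat\mu=\tilde\mu+\eta$ if $H_n(\tilde\mu)>\bar H$, and $\hat\mu=\tilde\mu-\eta$ otherwise.

With probability tending to one, both error terms in (16) are below $\eta/2$. On this event, if $|\mu-\tilde\mu|\le\delta-2\eta$, then $|\hat\mu-\mu|\le\delta-\eta$. If instead $|\mu-\tilde\mu|>\delta-2\eta$, the correction moves towards $\mu$, and $|\hat\mu-\mu|\le\delta-\eta/2$. The maximum bias of $\hat\mu$ is thus at most $\delta-\eta/2<\delta$.

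*The last assertion.* If the even function $U$ is nondecreasing on $[0,\infty)$, then (7) holds for every $\delta>0$. Conversely, $\delta$ ranges over $(0,\infty)$ as $\varepsilon$ ranges over $(0,\frac12)$. For $0\le y_1<y_2$, taking $\delta=(y_1+y_2)/2$ and $x=(y_2-y_1)/2$ in (7) gives $U(y_2)\ge U(y_1)$. ∎
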